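\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\Cb}{\mathcal C_b^{1,2,1}}
\newcommand{\vx}{\mathbf 0}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title[A short proof for stochastic scattering control]{A short proof of the viscosity characterization in stochastic scattering control of spider diffusions}
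\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of Ohavi's theorem that the value function of the stochastic scattering control problem for a Walsh spider is the unique bounded continuous viscosity solution of a Hamilton--Jacobi--Bellman system with a nonlinear local-time Kirchhoff condition. We also obtain the comparison theorem, the dynamic programming principle and an optimal relaxed control. The data are bounded and continuous, the diffusion is uniformly elliptic, and the drift, the diffusion coefficient and the spinning measure are Lipschitz in time and local time. These assumptions are weaker than the original ones. The value function is enclosed between a supersolution, built from controlled random walks, and a subsolution, built by one half of the stochastic Perron method. Comparison is reduced to properties of convex functions of one variable. The proof needs no measurable selection, no well-posedness theory for spider diffusions and no Crandall--Ishii lemma.
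\end{abstract}

\maketitle

{\small
\noindent\textbf{Key words:} Walsh spider, scattering control, local-time Kirchhoff condition, comparison principle, Markov chain approximation, stochastic Perron method.\\
\textbf{MSC2020 subject classifications:} 35R02, 49L20, 49L25, 60J55, 93E20.}

\section{Introduction}

\subsection{General introduction}
A spider diffusion lives on $I$ half-lines glued at a vertex $\vx$. On the ray $i$ it has drift $b_i$ and diffusion coefficient $\sigma_i$. At the vertex it chooses among the rays according to a probability vector $(\cS_1,\dots,\cS_I)$, the spinning measure. Martinez and Ohavi \cite{MO} constructed spiders for which all these coefficients depend on the time $t$ and on the local time $l$ at $\vx$. In \cite{O}, Ohavi allows a controller to act on the coefficients, including the spinning measure. His main theorem identifies the value function $u$ as the unique viscosity solution of a Hamilton--Jacobi--Bellman (HJB) system, in which the equations on the rays are coupled by
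\[
\partial_lu(t,\vx,l)+\sup_{\vartheta}\Big\{\sum_{j=1}^I\cS_j(t,l,\vartheta)\,\partial_xu_j(t,0,l)+h_0(t,l,\vartheta)\Big\}=0 .
\]

The proof in \cite{O} first establishes the dynamic programming principle by the method of \cite{EK}: compactness of the admissible rules, conditioning, concatenation and measurable selection. It relies on the well-posedness theorem of \cite{MO} and on exit-time estimates from \cite{MO2}. Uniqueness comes from the Crandall--Ishii lemma on the rays and, at the vertex, from test functions that solve nonlinear differential equations \cite{Ocomp}. The revised version \cite{Orev} keeps this route to dynamic programming. It proves comparison for semicontinuous functions by combining such test functions with a doubling of $(t,l)$, and deduces the continuity of $u$ from comparison.

Our aim is \textbf{to prove the three main theorems of \cite{O} without any of these prior results}. We construct a supersolution $\underline u$ and a subsolution $\overline u$, and show that
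\begin{equation}\label{eq:chain}
\underline u\ \le\ u\ \le\ \overline u\ \le\ \underline u .
\end{equation}
The function $\underline u$ is the lower limit of the values of controlled random walks. It lies below $u$ because a weak limit of optimal walks is an admissible rule. The function $\overline u$ is the least upper semicontinuous bound for conditional expected rewards, so it lies above $u$ by definition. The last inequality is the comparison theorem. Dynamic programming then follows by optional stopping.

The main analytic simplification is in the comparison theorem. We double $(t,l)$ at the scale $\sqrt\eps$ and optimize over these variables. This leaves two functions $V\le W$ on the network that touch at a point. By ellipticity, $e^V$ and $e^{-W}$ become convex on each ray when $C\eps^{-1/2}x^2$ is added. So $V$ and $W$ are separated at the contact point by slopes of size $O(\eps^{-1/4})$, while the doubling changes the coefficients of these slopes by only $o(\eps^{1/2})$. This one estimate serves both at the vertex and on the rays.

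The outside tools are textbook ones: the tightness theorems of Prokhorov and Kolmogorov, Burkholder's inequality, optional stopping, and the elementary properties of convex functions on an interval.

\subsection{Review of literature}
Spider processes go back to Walsh \cite{Walsh}, and diffusions on graphs to Freidlin and Wentzell \cite{FW}. Control problems for them were studied in \cite{KY,Over}.

Several of the ideas used below are due to others. Lions and Souganidis \cite{LS} reduced time-dependent junction problems to one space variable by convolution and blow-up, for equations whose second-order part vanishes at the junction. Stationary problems with diffusion at the vertex are treated by Barles, Ley and Topp \cite{BLT} and by Ohavi \cite{Ocomp,Owell}. One-sided differentiability on nondegenerate edges is used in \cite{BLT}, as is the perturbation $\eta x-Kx^2$ of our Lemma~\ref{lem:local}. The doubling of variables is classical \cite{CIL}. Its use in $(t,l)$ for this system, and the derivation of continuity from comparison, are in \cite{Orev}.

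The approximation by controlled Markov chains is Kushner's method \cite{KD}, and the proof that $\underline u$ is a supersolution follows Barles and Souganidis \cite{BSo}. Basti, Berry and Camilli \cite{BBC} study walks and numerical schemes on a star graph, with constant vertex weights and a constant diffusion coefficient on each ray. Their tightness proof uses a discrete reflection estimate like \eqref{eq:reflect}. The construction of $\overline u$ adapts the stochastic Perron method of Bayraktar and S\^irbu \cite{BSi}, who also obtain dynamic programming as a consequence of comparison. Our contribution is the convexity proof of comparison, and the combination \eqref{eq:chain}, in which no two rules are ever concatenated.

\subsection{Organization of the paper}
Section~\ref{sec:form} contains the setting and the statements. Section~\ref{sec:walks} constructs $\underline u$, and Section~\ref{sec:comp} proves comparison. Section~\ref{sec:char} constructs $\overline u$ and concludes. Section~\ref{sec:nol} treats data that do not depend on the local time. Three calculus lemmas are proved in the Appendix.

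\section{Formulation of the problem and main results}\label{sec:form}

\subsection{Notations and definitions}
Let $T>0$, $I\ge2$ and $[I]=\{1,\dots,I\}$. The network $\cN$ consists of the points $X=(x,i)\in[0,\infty)\times[I]$, all the points $(0,i)$ being identified with $\vx$. It carries the geodesic distance $d$. Put
\[
\cD=[0,T]\times\cN\times[0,\infty),\qquad \cD^\circ=\{(t,X,l)\in\cD:\ t>0,\ l>0\}.
\]
A point $z=(t,X,l)$ is also written $(y,X)$, with $y=(t,l)$. We set $\iota(z)=i$ if $x>0$, and $\iota(z)=0$ if $X=\vx$. Neighborhoods, interiors and boundaries are relative to $\cD$.

The restriction of a function $f$ to the closed ray $i$ is $f_i(t,x,l)$. The class $\Cb$ consists of the continuous $f$ on $\cD$ such that each $f_i$, $\partial_tf_i$, $\partial_xf_i$, $\partial_x^2f_i$, $\partial_lf_i$ is bounded and continuous. We say that $\phi$ \emph{touches $f$ from above} (\emph{below}) at a point if $f-\phi$ has a local maximum (minimum) equal to $0$ there.

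The control sets are nonempty compact subsets of Euclidean spaces: $\cB_i$ on the ray $i$, and $\cB_0$ at the vertex ($\cB_0$ is called $\mathcal O$ in \cite{O}). The data are functions $\sigma_i,b_i,h_i$ of $(t,x,l,\beta)$ with $\beta\in\cB_i$, functions $\cS_1,\dots,\cS_I,h_0$ of $(t,l,\beta)$ with $\beta\in\cB_0$, and a function $g$ on $\cN\times[0,\infty)$.

\medskip
\noindent\textbf{Assumption $(\mathcal H')$.} All the data are bounded and continuous, $\cS_j\ge0$, $\sum_j\cS_j=1$, and:
\begin{itemize}
\item[\textbf{(E)}] $0<\underline\sigma\le\sigma_i\le\overline\sigma$ for two constants $\underline\sigma,\overline\sigma$;
\item[\textbf{(R)}] $\sigma_i$, $b_i$ and $\cS_i$ are Lipschitz in $(t,l)$, uniformly in their other variables.
\end{itemize}

\subsection{Martingale problem and viscosity solutions}
Define
\begin{gather*}
L_if=\partial_tf_i+\tfrac12\sigma_i^2\,\partial_x^2f_i+b_i\,\partial_xf_i\quad(i\in[I]),\qquad
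L_0f=\partial_lf+\sum_{j}\cS_j\,\partial_xf_j ,\\
H_i[f](z)=\max_{\beta\in\cB_i}\,(L_if+h_i)(z,\beta)\quad(0\le i\le I),\qquad H[f](z)=H_{\iota(z)}[f](z).
\end{gather*}
Expressions with index $i\in[I]$ are defined on the closed ray $i$, and those with index $0$ at $X=\vx$. An inequality for $H_i[f]$ on a set refers to the points of that set where $H_i[f]$ is defined. The HJB system is
\begin{equation}\label{eq:HJB}
H[u]=0\quad\text{for }t<T,\qquad u(T,\cdot)=g .
\end{equation}

The canonical space $\Phi$ consists of the tuples $\omega=(X(\cdot),l(\cdot),\nu_0,\dots,\nu_I)$ of the following kind. The paths $X=(x,i):[0,T]\to\cN$ and $l:[0,T]\to[0,\infty)$ are continuous, and $l$ is nondecreasing. Each $\nu_j$ is a finite measure on $[0,T]\times\cB_j$, with time marginal $ds$ if $j\in[I]$ and $dl(s)$ if $j=0$. With uniform convergence of paths and weak convergence of measures, $\Phi$ is closed in a product of Polish spaces. Let $(\Psi_s)$ be the right-continuous filtration generated by the restrictions of $\omega$ to $[0,s]$. Put
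\[
Z_s=(s,X(s),l(s)),\qquad \ell=l(T)-l(0).
\]
For a family $F=(F_0,\dots,F_I)$ of bounded continuous functions, such as $h=(h_j)$ or $Lf=(L_jf)$, let
\[
\Gamma_s^{s'}(F)=\sum_{j=1}^I\int_{[s,s']\times\cB_j}\mathbf 1_{\{i(\theta)=j\}}F_j(Z_\theta,\beta)\,\nu_j(d\theta,d\beta)
+\int_{[s,s']\times\cB_0}F_0(\theta,l(\theta),\beta)\,\nu_0(d\theta,d\beta).
\]
Any fixed label may be used for $i(\theta)$ when $X(\theta)=\vx$. Note that $|\Gamma_s^{s'}(F)|\le C(1+\ell)$.

\begin{Definition}\label{def:rule}
For $z=(t,X,l)\in\cD$, the set $\cA(z)$ of \emph{admissible rules} consists of the probabilities $\P$ on $\Phi$ under which:
\begin{itemize}
\item[(i)] $(X(s),l(s))=(X,l)$ for $s\le t$, almost surely;
\item[(ii)] $\int_0^T\mathbf 1_{\{x(s)>0\}}\,dl(s)=0$, almost surely;
\item[(iii)] $M^f_s=f(Z_s)-f(Z_t)-\Gamma_t^s(Lf)$, $t\le s\le T$, is a $(\Psi_s)$-martingale for every $f\in\Cb$.
\end{itemize}
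The reward from time $s$ on, and the \emph{value function}, are
\[
R_s=\Gamma_s^T(h)+g(X(T),l(T)),\qquad u(z)=\sup_{\P\in\cA(z)}\E^\P[R_t].
\]
\end{Definition}

For $f=e^{-x}$ we have $L_0f=-1$, so $M^f_T-\ell$ is bounded under every rule. Hence $\ell$ and the rewards are integrable.

A \emph{test function at $z_0$}, where $t_0<T$, is a continuous function $\phi$ defined near $z_0$ with the following regularity. If $x_0>0$, then $\partial_t\phi$, $\partial_x\phi$ and $\partial_x^2\phi$ exist and are continuous. If $x_0=0$, then each $\partial_x\phi_i$ exists and is continuous up to $x=0$, and the trace $\phi(t,\vx,l)$ is uniformly Lipschitz in $t$ and has a continuous derivative in $l$.

\begin{Definition}\label{def:visc}
Let $E=\cD$ or $E=\cD^\circ$. A bounded upper semicontinuous function $v$ on $\cD$ is a \emph{subsolution on $E$} if $H[\phi](z_0)\ge0$ whenever a test function $\phi$ touches $v$ from above at a point $z_0\in E$ with $t_0<T$. A bounded lower semicontinuous function $w$ is a \emph{supersolution on $E$} if $H[\phi](z_0)\le0$ whenever $\phi$ touches $w$ from below at such a point. A \emph{viscosity solution} of \eqref{eq:HJB} on $E$ has both properties and equals $g$ at $t=T$.
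\end{Definition}

\subsection{Main results}

\begin{Theorem}[Dynamic programming principle]\label{th:DPP}
Assume $(\mathcal H')$. For every $z\in\cD$ and every stopping time $\tau$ with values in $[t,T]$,
\[
u(z)=\sup_{\P\in\cA(z)}\E^\P\big[\Gamma_t^\tau(h)+u(Z_\tau)\big].
\]
\end{Theorem}

\begin{Theorem}[Comparison]\label{th:comp}
Assume $(\mathcal H')$, and let $E=\cD$ or $E=\cD^\circ$. Let $v$ be a subsolution and $w$ a supersolution on $E$, with $v(T,\cdot)\le w(T,\cdot)$. Then $v\le w$ on $E$, and hence on all of $\cD$ if $v$ and $w$ are continuous. It suffices that the viscosity inequalities hold for test functions in $\Cb$.
\end{Theorem}

\begin{Theorem}[Characterization of the value function]\label{th:main}
Assume $(\mathcal H')$. The value function $u$ is bounded and continuous, and it is a viscosity solution of \eqref{eq:HJB} on $\cD$. It is the only bounded continuous viscosity solution on $\cD^\circ$. For every $z\in\cD$, the supremum defining $u(z)$ is attained.
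\end{Theorem}

\begin{Remark}
These statements contain the three main theorems of \cite{O} and of \cite{Orev}. The viscosity inequalities are imposed on $\cD^\circ$ in \cite{O} and on $\cD$ in \cite{Orev}. In both, the class of test functions lies between $\Cb$ and ours, so existence and uniqueness hold for it. Assumption $(\mathcal H)$ of those papers also requires a positive lower bound on the $\cS_j$, Lipschitz dependence on $x$, and Lipschitz running rewards. We use none of these.

We follow \cite{Orev} on three conventions. The measures $\nu_j$ carry the weak topology. The controls on the rays before time $t$, which enter neither (iii) nor the reward, are not prescribed. Finally, $g$ is explicitly assumed bounded and continuous across the vertex, as it must be if $u$ is.
\end{Remark}

\section{Compactness of controlled random walks and a lower bound for the value function}\label{sec:walks}

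From now on $(\mathcal H')$ is in force.

\subsection{The discrete problem}
Let $\Delta=T/n$ and $r=\overline\sigma\sqrt\Delta$. Let $\cD_n$ be the set of $z\in\cD$ such that $t$ is a multiple of $\Delta$, and $x$ and $l$ are multiples of $r$. From $z\in\cD_n$ with $t<T$, under a control $\beta\in\cB_{\iota(z)}$, the walk increases $t$ by $\Delta$ and moves as follows.
\begin{itemize}
\item If $x>0$, it keeps $l$ and goes to $(x\pm r,i)$ with probabilities $(\sigma_i^2\pm rb_i)(z,\beta)/(2\overline\sigma^2)$. Otherwise it stays at $(x,i)$. Put $e(z)=\Delta$.
\item If $x=0$, it increases $l$ by $r$ and goes to $(r,j)$ with probability $\cS_j(t,l,\beta)$. Put $e(z)=r$.
\end{itemize}
By (E), these are probabilities for large $n$. Denote the transition operator by $\Pi^\beta$. In the first case the displacement has mean $b_i\Delta$ and second moment $\sigma_i^2\Delta$. Since $\Delta=O(r^2)$, Taylor's formula gives in both cases, for $f\in\Cb$,
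\begin{equation}\label{eq:consist}
\Pi^\beta f(z)-f(z)=e(z)\big(L_{\iota(z)}f(z,\beta)+o(1)\big).
\end{equation}
The term $o(1)$ is bounded, and tends to $0$ uniformly in $\beta$ and for $z$ in bounded sets. It tends to $0$ uniformly on $\cD_n$ if the derivatives of the $f_i$ are uniformly continuous.

Define $u_n$ on $\cD_n$ by backward recursion:
\begin{equation}\label{eq:scheme}
u_n(T,\cdot)=g,\qquad u_n(z)=\max_{\beta\in\cB_{\iota(z)}}\big\{e(z)\,h_{\iota(z)}(z,\beta)+\Pi^\beta u_n(z)\big\}.
\end{equation}
Its lower limit
\[
\underline u(z)=\liminf_{n\to\infty,\ \cD_n\ni z'\to z}u_n(z'),\qquad z\in\cD,
\]
is lower semicontinuous.

\begin{Proposition}\label{pr:super}
The function $\underline u$ is a supersolution on $\cD$, and $\underline u(T,\cdot)\ge g$.
\end{Proposition}

\begin{proof}
Let $\psi^\pm$ be barriers from Lemma~\ref{lem:terminal}. By \eqref{eq:consist} and backward induction, $\psi^-\le u_n\le\psi^+$ for large $n$. Thus $\underline u$ is bounded and $\underline u(T,\cdot)\ge g$.

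Suppose that $\phi$ touches $\underline u$ from below at $z_0$ and that $H[\phi](z_0)>0$. Lemma~\ref{lem:local} gives a compact neighborhood $B\subset\{t<T\}$ of $z_0$ and $\psi\in\Cb$ such that
\[
\psi(z_0)>\underline u(z_0),\qquad \psi<\underline u\ \text{ on }\partial B,\qquad H[\psi]\ge c>0\ \text{ on }B .
\]
Let $z_n$ minimize $u_n-\psi$ on the finite set $B\cap\cD_n$. Along a subsequence these minima are negative and $z_n$ converges. The limit satisfies $\underline u\le\psi$, so it is interior to $B$. For large $n$ in the subsequence, all the successors of $z_n$ therefore lie in $B$, and
\[
\Pi^\beta u_n(z_n)-u_n(z_n)\ge\Pi^\beta\psi(z_n)-\psi(z_n)\quad\text{for every }\beta .
\]
Now \eqref{eq:scheme} and \eqref{eq:consist} give $0\ge H[\psi](z_n)+o(1)$, a contradiction.
\end{proof}

\subsection{Construction of an admissible rule}

\begin{Proposition}\label{pr:rule}
For every $z\in\cD$ there is $\P\in\cA(z)$ with $\E^\P[R_t]\ge\underline u(z)$.
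\end{Proposition}

\begin{proof}
Round the coordinates $t,x,l$ of $z$ upwards to get $z_n\in\cD_n$. Start the walk at $z_n$ and use a fixed maximizer in \eqref{eq:scheme} at each state. Let $\beta_k$ be the control used at time $k\Delta$. Interpolate $(X,l)$ linearly between grid times, and keep it constant before the start. On $[k\Delta,(k+1)\Delta)$, concentrate the measure with index $\iota(Z_{k\Delta})$ on the control $\beta_k$. In all other cases concentrate $\nu_j$ on a fixed point of $\cB_j$. This defines a law $\P_n$ on $\Phi$, with expectation $\E_n$.

\smallskip
\noindent\textbf{Step 1: tightness.} The process $\zeta=x-l$ is constant during a step from the vertex. So all its increments are bounded by $r$ and have conditional means bounded by $C\Delta$. By Burkholder's inequality, the maximum modulus of a martingale started at $0$, with $k$ increments bounded by $2r$, has fourth moment at most $Ck^2r^4$. Hence
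\[
\E_n\big[(\osc_{[s,s']}\zeta)^4\big]\le C(s'-s)^2,
\]
first for grid times and then, by linearity, for all $s<s'$. By Kolmogorov's criterion the laws of $\zeta$ are tight.

If $l$ increases on $[s,s']$, let $\theta$ be its last point of increase there. Then $x(\theta)\le r$, and $l(s')-l(s)=x(\theta)-x(s)-\zeta(\theta)+\zeta(s)$. Also, a path changes rays only by passing through $\vx$. Therefore, with oscillations taken on $[s,s']$,
\begin{equation}\label{eq:reflect}
l(s')-l(s)\le r+\osc\zeta,\qquad d(X(s),X(s'))\le2\osc x\le2r+4\osc\zeta .
\end{equation}
Since $r\to0$ and closed balls in $\cN$ are compact, the laws of $(X,l)$ are tight. Moreover $\sup_n\E_n[\ell^4]<\infty$. The measures $\nu_j$ live on compact spaces and have mass $T$ or $\ell$, so $(\P_n)$ is tight. By Prokhorov's theorem we may pass to a subsequence with a weak limit $\P$.

Clearly $\P$ satisfies (i). It satisfies (ii) because $\int_0^Tx\,dl$ is continuous on $\Phi$ and is at most $r\ell$ under $\P_n$.

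\smallskip
\noindent\textbf{Step 2: approximate identities.} By construction, the contribution of the step from $z'=Z_{k\Delta}$ to $\Gamma(F)$ is
\[
e(z')\big(F_{\iota(z')}(z',\beta_k)+o(1)\big),
\]
with $o(1)$ bounded, and tending to $0$ uniformly on bounded sets. The weights $e(Z_{k\Delta})$ have sum at most $T+\ell$. By Step 1, the accumulated errors here and in \eqref{eq:consist} therefore tend to $0$ in $L^1(\P_n)$. For $F=h$, this and \eqref{eq:scheme} give
\begin{equation}\label{eq:reward}
\E_n[R_t]-u_n(z_n)\to0 .
\end{equation}
For $F=Lf$, it shows that, up to an error tending to $0$ in $L^1(\P_n)$, the variable $M^f_s$ is the value at $k=\lceil s/\Delta\rceil$ of the discrete martingale
\[
f(Z_{k\Delta})-f(z_n)-\sum_{\lceil t/\Delta\rceil\le j<k}(\Pi^{\beta_j}f-f)(Z_{j\Delta}).
\]
The walk up to this index determines $\omega$ on $[0,s]$. So, for $t\le s\le s'\le T$ and every bounded continuous $\Theta$ that depends only on $\omega$ restricted to $[0,s]$,
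\begin{equation}\label{eq:mart}
\E_n\big[\Theta\,(M^f_{s'}-M^f_s)\big]\to0 .
\end{equation}

\smallskip
\noindent\textbf{Step 3: passage to the limit.} Put $N_\kappa=\int_t^Te^{-\kappa x(s)}ds$, a bounded continuous function on $\Phi$. For large $\kappa$, the function $f=\kappa^{-2}e^{-\kappa x}$ satisfies $L_if\ge\frac14\underline\sigma^2e^{-\kappa x}$ for $i\in[I]$, and $L_0f=-1/\kappa$. Hence \eqref{eq:mart} with $\Theta=1$ gives
\[
\E^\P[N_\kappa]=\lim_n\E_n[N_\kappa]\le C/\kappa .
\]
Multiplying $F_1,\dots,F_I$ by $1-e^{-\kappa x}$ changes $\Gamma_s^{s'}(F)$ by at most $CN_\kappa$. The modified functional is continuous on $\Phi$, because its integrands are continuous across the vertex and the time marginals have no atoms. It is bounded by $C(1+\ell)$, hence uniformly integrable. Letting $n\to\infty$ and then $\kappa\to\infty$, we get
\[
\E_n[\Theta\,\Gamma_s^{s'}(F)]\to\E^\P[\Theta\,\Gamma_s^{s'}(F)].
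\]
Thus \eqref{eq:mart} shows that $M^f$ is a $\P$-martingale for the filtration generated by the restrictions of $\omega$. It is continuous and dominated by $C(1+\ell)$, so it is also a martingale for the right-continuous filtration $(\Psi_s)$. This is (iii). Finally, \eqref{eq:reward} gives $\E^\P[R_t]=\lim u_n(z_n)\ge\underline u(z)$.
\end{proof}

\section{Comparison theorem for the HJB system with local-time Kirchhoff condition}\label{sec:comp}

In one space dimension, the equation on a ray can be solved for the second derivative. Put
\[
G_i(y,x,q,p)=\max_{\beta\in\cB_i}\frac{2(q+b_ip+h_i)}{\sigma_i^2}\quad(i\in[I]),\qquad
G_0(y,p)=\max_{\beta\in\cB_0}\Big\{\sum_j\cS_jp_j+h_0\Big\}.
\]
These functions are continuous, and $|G_i|\le C(1+|q|+|p|)$. By $(\mathcal H')$, for $y,y',x$ in a compact set there is a modulus of continuity $m$ such that
\begin{equation}\label{eq:G}
\begin{aligned}
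|G_i(y,x,q,p)-G_i(y',x,q,p)|&\le C|y-y'|\,(|q|+|p|)+m(|y-y'|),\\
|G_0(y,p)-G_0(y',p)|&\le C|y-y'|\,|p|+m(|y-y'|).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:comp}]
Every test function below is smooth on each ray near the contact point, so a cut-off turns it into an element of $\Cb$.

\smallskip
\noindent\textbf{Step 1: a strict subsolution.} Let $\Lambda=l+x+3e^{-x}+K(T-t)$. If $E=\cD^\circ$, add $1/t+1/l$ to it. Then $\Lambda\ge0$, its sublevel sets are compact subsets of $E$, and for large $K$ we have $L_i\Lambda\le-1$ for $0\le i\le I$.

Suppose that $v>w$ somewhere in $E$. Fix $\delta>0$ so small that $\tilde v=v-\delta\Lambda$ satisfies $\mu:=\sup_E(\tilde v-w)>0$. Since $H[\phi+\delta\Lambda]\le H[\phi]-\delta$, we have
\begin{equation}\label{eq:strict}
H[\phi]\ge\delta\quad\text{at any point of $E\cap\{t<T\}$ where $\phi$ touches $\tilde v$ from above.}
\end{equation}

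\smallskip
\noindent\textbf{Step 2: elimination of $y=(t,l)$.} For $\eps\in(0,1)$, let $(a,a',\bar X)$ maximize
\[
\tilde v(y,X)-w(y',X)-\frac{|y-y'|^2}{2\eps}\qquad\text{over }(y,X)\in E,\ (y',X)\in\cD .
\]
The maximum is at least $\mu$, so $\Lambda(a,\bar X)$ and $|a-a'|^2/\eps$ are bounded. Along a sequence $\eps\to0$, the points $(a,\bar X)$ and $(a',\bar X)$ converge to some $z^*=(y^*,X^*)\in E$. By semicontinuity,
\[
\mu+\limsup\frac{|a-a'|^2}{2\eps}\le(\tilde v-w)(z^*)\le\mu .
\]
Hence $|a-a'|^2/\eps\to0$. Also $t^*<T$, because $\tilde v\le w$ at $t=T$.

Fix a compact neighborhood $Q$ of $y^*$ in $[0,T]\times[0,\infty)$ with $Q\times\cN\subset E\cap\{t<T\}$, and let $J=[0,x^*+2]$. Below, $\eps$ is small, $x\in J$, and $C$ does not depend on $\eps$. Set $\xi=(\xi_t,\xi_l)=(a-a')/\eps$ and
\begin{align*}
\phi^+(y)&=\tilde v(a,\bar X)+\xi\cdot(y-a)+\tfrac2\eps|y-a|^2,& V(X)&=\max_{y\in Q}\big(\tilde v(y,X)-\phi^+(y)\big),\\
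\phi^-(y)&=w(a',\bar X)+\xi\cdot(y-a')-\tfrac2\eps|y-a'|^2,& W(X)&=\min_{y\in Q}\big(w(y,X)-\phi^-(y)\big).
\end{align*}
Then $V$ and $-W$ are upper semicontinuous. Let $y_X$ and $y'_X$ attain the maximum and the minimum. We have
\[
\frac{|y-y'|^2-|a-a'|^2}{2\eps}\le\xi\cdot(y-a)-\xi\cdot(y'-a')+\frac{|y-a|^2+|y'-a'|^2}{\eps},
\]
so the maximality of $(a,a',\bar X)$ gives
\begin{equation}\label{eq:gap}
|y_X-a|^2+|y'_X-a'|^2\le\eps\,\big(W(X)-V(X)\big).
\end{equation}
In particular $V\le W$. Using $a$ and $a'$ as competitors in the definitions of $V$ and $W$, we get
\[
-C\le V\le W\le C,\qquad V(\bar X)=W(\bar X)=0 .
\]
By \eqref{eq:gap} again, $y_X$ and $y'_X$ are within $C\sqrt\eps$ of $a$ and $a'$. So they lie in the relative interior of $Q$, and
\begin{equation}\label{eq:time}
|\partial_t\phi^+(y_X)|+|\partial_t\phi^-(y'_X)|\le C\eps^{-1/2}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: convexity and separating slopes.} Let $X=(x,i)$ with $x$ interior to $J$. If a smooth function $\chi$ of one variable touches $V_i$ from above at $x$, then $\phi^++\chi$ touches $\tilde v$ from above at $(y_X,X)$. Apply \eqref{eq:strict} and multiply by $2/\sigma_i^2$, taken at a maximizing control. With $\delta'=2\delta/\overline\sigma^2$, this gives
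\begin{equation}\label{eq:V}
\chi''(x)+G_i\big(y_X,x,\partial_t\phi^+(y_X),\chi'(x)\big)\ge\delta' .
\end{equation}
Similarly, if $\chi$ touches $W_i$ from below at $x$, the supersolution inequality holds for every control and gives
\begin{equation}\label{eq:W}
\chi''(x)+G_i\big(y'_X,x,\partial_t\phi^-(y'_X),\chi'(x)\big)\le0 .
\end{equation}

By \eqref{eq:time} and the linear growth of $G_i$, \eqref{eq:V} implies $\chi''+(\chi')^2\ge-C\eps^{-1/2}$ at $x$. A smooth function touching $e^{V_i}$ from above is locally $e^\chi$ with $\chi$ touching $V_i$, and its second derivative at the contact point is $e^{V_i}(\chi''+(\chi')^2)\ge-C\eps^{-1/2}$. The same reasoning applies to $e^{-W_i}$, by \eqref{eq:W}. By Lemma~\ref{lem:convex},
\begin{equation}\label{eq:convex}
e^{V_i}+C\eps^{-1/2}(x-\bar x)^2\quad\text{and}\quad e^{-W_i}+C\eps^{-1/2}(x-\bar x)^2\quad\text{are convex on }J .
\end{equation}

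Let $i$ be a ray containing $\bar X$. By \eqref{eq:convex}, the right derivatives $V_i'(\bar x+)$ and $W_i'(\bar x+)$ exist; if $\bar x=0$ they may equal $-\infty$ and $+\infty$ respectively. A right derivative of a convex function is at most the slope of a chord starting at that point. Taking the chord over $[\bar x,\bar x+\eps^{1/4}]$, and using $V\le W$ with equality at $\bar X$, we find
\[
V_i'(\bar x+)\le C\eps^{-1/4},\qquad W_i'(\bar x+)\ge-C\eps^{-1/4},\qquad V_i'(\bar x+)\le W_i'(\bar x+).
\]
We can therefore choose a real number $p_i$ with
\[
V_i'(\bar x+)\le p_i\le W_i'(\bar x+),\qquad|p_i|\le C\eps^{-1/4}.
\]
Since $|a-a'|^2/\eps\to0$,
\begin{equation}\label{eq:small}
|a-a'|\,(1+|\xi|+|p_i|)\to0\qquad\text{as }\eps\to0 .
\end{equation}

\smallskip
\noindent\textbf{Step 4: the case $\bar X=\vx$.} For $\eta>0$ and small $x$, we have $V_i(x)\le(p_i+\eta)x$ and $W_i(x)\ge(p_i-\eta)x$ on every ray. So $\phi^+(y)+(p_i+\eta)x$ touches $\tilde v$ from above at $(a,\vx)$, and $\phi^-(y)+(p_i-\eta)x$ touches $w$ from below at $(a',\vx)$. Write the two viscosity inequalities and let $\eta\to0$. With $p=(p_1,\dots,p_I)$,
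\[
\xi_l+G_0(a,p)\ge\delta,\qquad \xi_l+G_0(a',p)\le0 .
\]
By \eqref{eq:G} and \eqref{eq:small}, this is impossible for small $\eps$.

\smallskip
\noindent\textbf{Step 5: the case $\bar X=(\bar x,i)$ with $\bar x>0$.} By \eqref{eq:convex}, $V_i$ and $W_i$ are continuous near $\bar x$, and
\[
V_i'(\bar x-)\le V_i'(\bar x+)\le p_i\le W_i'(\bar x+)\le W_i'(\bar x-).
\]
As $W_i-V_i$ has a minimum at $\bar x$, also $W_i'(\bar x-)\le V_i'(\bar x-)$. So both functions have derivative $p_i$ at $\bar x$.

Keep $\eps$ fixed and let $x\to\bar x$. Then $y_X\to a$ and $y'_X\to a'$ by \eqref{eq:gap}. The slopes $\chi'(x)$ in \eqref{eq:V} and \eqref{eq:W} tend to $p_i$, by \eqref{eq:convex} and because the one-sided derivatives of a convex function are continuous at a point of differentiability. Put
\[
\gamma=G_i(a,\bar x,\xi_t,p_i),\qquad\gamma'=G_i(a',\bar x,\xi_t,p_i),
\]
and let $\eta>0$. For $x$ near $\bar x$, \eqref{eq:V} now gives $\chi''\ge\delta'-\gamma-\eta$, and \eqref{eq:W} gives $\chi''\le\eta-\gamma'$. Apply Lemma~\ref{lem:convex} to $V_i$ and to $-W_i$, and add. We find that
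\[
V_i-W_i+\tfrac12(\gamma-\gamma'-\delta'+2\eta)(x-\bar x)^2
\]
is convex near $\bar x$. But $V_i-W_i$ has a maximum at $\bar x$, and a convex function has no strict interior maximum. So $\gamma-\gamma'-\delta'+2\eta\ge0$, and hence $\gamma-\gamma'\ge\delta'$. By \eqref{eq:G} and \eqref{eq:small}, this too is impossible for small $\eps$.
\end{proof}

\section{Unique characterization of the value function and dynamic programming}\label{sec:char}

Let $\psi\in\Cb$ satisfy $H_i[\psi]\le0$ on a set $B$, for $0\le i\le I$. Let $\P\in\cA(z)$, and let $\tau\le\rho$ be stopping times in $[t,T]$ with $Z_s\in B$ for $\tau\le s<\rho$. By (ii), $\Gamma_\tau^\rho(L\psi+h)\le0$ almost surely. Optional stopping of $M^\psi$ then gives
\begin{equation}\label{eq:verif}
\E^\P\big[\Gamma_\tau^\rho(h)+\psi(Z_\rho)\,\big|\,\Psi_\tau\big]\le\psi(Z_\tau).
\end{equation}

Call a bounded upper semicontinuous function $v$ on $\cD$ a \emph{majorant} if
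\[
\E^\P[R_\tau\,|\,\Psi_\tau]\le v(Z_\tau)\qquad\P\text{-almost surely}
\]
for all $z\in\cD$, all $\P\in\cA(z)$ and all stopping times $\tau$ in $[t,T]$. Let $\overline u$ be the pointwise infimum of all majorants.

\begin{Proposition}\label{pr:sub}
The function $\overline u$ is a majorant and a subsolution on $\cD$. Moreover $\overline u\ge u$ and $\overline u(T,\cdot)\le g$.
\end{Proposition}

\begin{proof}
By \eqref{eq:verif} with $\rho=T$, the barriers $\psi^+$ of Lemma~\ref{lem:terminal} are majorants. So $\overline u$ is bounded above and $\overline u(T,\cdot)\le g$. Taking $\tau=t$ shows that $\overline u\ge u$, and $u\ge\underline u$ by Proposition~\ref{pr:rule}. Thus $\overline u$ is bounded.

For each majorant $v$, the set $\{(z,c):v(z)<c\}$ is open in the separable metric space $\cD\times\R$. Countably many of these sets have the same union as all of them. Hence $\overline u$ is the infimum of countably many majorants, and so it is a majorant.

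Suppose that $\phi$ touches $\overline u$ from above at $z_0$ and that $H[\phi](z_0)<0$. Lemma~\ref{lem:local} gives a compact neighborhood $B\subset\{t<T\}$ of $z_0$ and $\psi\in\Cb$ such that
\[
\psi(z_0)<\overline u(z_0),\qquad\psi>\overline u\ \text{ on }\partial B,\qquad H_i[\psi]\le0\ \text{ on }B\quad(0\le i\le I).
\]
Let $v=\min(\overline u,\psi)$ on $B$, and $v=\overline u$ elsewhere. Since $v\le\overline u$ with equality on $\partial B$, the function $v$ is upper semicontinuous. Given a rule $\P$ and a stopping time $\tau$, let $\rho$ be the first time $s\ge\tau$ at which $Z_s\notin\operatorname{int}B$. On the event $\{Z_\tau\in\operatorname{int}B\}$ we have $Z_\rho\in\partial B$. On this event, the majorant property of $\overline u$ at $\rho$ and \eqref{eq:verif} give
\[
\E^\P[R_\tau|\Psi_\tau]\le\E^\P[\Gamma_\tau^\rho(h)+\overline u(Z_\rho)|\Psi_\tau]\le\E^\P[\Gamma_\tau^\rho(h)+\psi(Z_\rho)|\Psi_\tau]\le\psi(Z_\tau).
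\]
So $v$ is a majorant. This contradicts $v(z_0)<\overline u(z_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Propositions~\ref{pr:super} and \ref{pr:sub}, and Theorem~\ref{th:comp} with $E=\cD$, give $\overline u\le\underline u$. For the rule $\P$ of Proposition~\ref{pr:rule},
\[
\underline u(z)\le\E^\P[R_t]\le u(z)\le\overline u(z)\le\underline u(z).
\]
So $\P$ is optimal, and $u=\underline u=\overline u$ is a bounded continuous viscosity solution on $\cD$. Uniqueness follows from Theorem~\ref{th:comp} with $E=\cD^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:DPP}]
Fix $\P\in\cA(z)$ and $t\le s<s'\le T$. Consider the problem with horizon $s'$ and terminal reward $u(s',\cdot)$, which also satisfies $(\mathcal H')$. The restriction of $u$ is its unique viscosity solution. By the preceding proof, this restriction is a majorant for that problem. The law under $\P$ of $\omega$ restricted to $[0,s']$ is a rule for that problem, so
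\[
\E^\P\big[\Gamma_s^{s'}(h)+u(Z_{s'})\,\big|\,\Psi_s\big]\le u(Z_s).
\]
Thus $\Gamma_t^s(h)+u(Z_s)$, $t\le s\le T$, is a continuous supermartingale. Optional stopping gives
\[
\E^\P[R_t]\le\E^\P[\Gamma_t^\tau(h)+u(Z_\tau)]\le u(z).
\]
It remains to take the supremum over $\P$.
\end{proof}

\section{Problems without dependence on the local time}\label{sec:nol}

When the data do not depend on $l$, the \emph{reduced system} is \eqref{eq:HJB} for functions of $(t,X)$, with the term $\partial_lu$ omitted. Its viscosity solutions are defined with test functions of $(t,X)$, at the points where $0<t<T$.

\begin{Corollary}
Assume $(\mathcal H')$, with data independent of $l$. Then $u$ does not depend on $l$, and it is the unique bounded continuous viscosity solution of the reduced system.
\end{Corollary}

\begin{proof}
For $c>0$, the function $u(t,X,l+c)$ solves \eqref{eq:HJB} on $\cD^\circ$, so it equals $u$. Test functions independent of $l$ then show that $u$ solves the reduced system. Conversely, let $w$ solve the reduced system, and regard it as a function on $\cD$. If $\phi\in\Cb$ touches $w$ at a point of $\cD^\circ$, then $\partial_l\phi=0$ there, and freezing $l$ in $\phi$ gives a test function for the reduced system. Theorem~\ref{th:comp} therefore gives $w=u$.
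\end{proof}

\appendix
\section{Some analysis tools}

\begin{Lemma}[Convexity]\label{lem:convex}
Let $f$ be bounded and upper semicontinuous on a compact interval, and let $A\in\R$. Suppose that $\chi''(x)\ge-A$ whenever a smooth $\chi$ touches $f$ from above at an interior point $x$. Then $f+Ax^2/2$ is convex.
\end{Lemma}

\begin{proof}
We may assume $A=0$. Suppose that $f$ exceeds its chord $c$ somewhere in $[x_1,x_2]$. For small $\eta>0$, the function $f-c-\eta(x-x_1)(x_2-x)$ has a positive maximum on $[x_1,x_2]$, necessarily at an interior point. The hypothesis gives $-2\eta\ge0$, which is false.
\end{proof}

\begin{Lemma}[Terminal barriers]\label{lem:terminal}
Let $(X_0,l_0)\in\cN\times[0,\infty)$ and $\eta>0$. There are $\psi^\pm\in\Cb$, with uniformly continuous derivatives on each ray, such that
\begin{gather*}
H_i[\psi^+]\le-1\quad\text{and}\quad H_i[\psi^-]\ge1\qquad(0\le i\le I),\\
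\psi^-(T,\cdot)\le g\le\psi^+(T,\cdot),\qquad|\psi^\pm(T,X_0,l_0)-g(X_0,l_0)|\le2\eta .
\end{gather*}
\end{Lemma}

\begin{proof}
Choose a continuous $\gamma\ge0$ on $\cN\times[0,\infty)$, smooth on each ray, which vanishes at $(X_0,l_0)$ and equals $2\|g\|_\infty$ outside a small neighborhood of this point. If the neighborhood is small enough, $|g-g(X_0,l_0)|\le\eta+\gamma$. Put
\[
\psi^\pm=g(X_0,l_0)\pm\big(\eta+\gamma+\eta e^{-\kappa x}+K(T-t)\big).
\]
Since $L_0e^{-\kappa x}=-\kappa$, a large $\kappa$ gives the inequalities for $i=0$, whatever $K$ is. A large $K$ then gives them for $i\in[I]$.
\end{proof}

\begin{Lemma}[Local barriers]\label{lem:local}
Let $\phi$ be a test function at $z_0$ with $H[\phi](z_0)<0$. Every neighborhood of $z_0$ contains a compact neighborhood $B\subset\{t<T\}$ of $z_0$ for which there are $\psi\in\Cb$ and $c>0$ with
\[
\psi(z_0)<\phi(z_0),\qquad\psi>\phi\ \text{ on }\partial B,\qquad H_i[\psi]\le-c\ \text{ on }B\quad(0\le i\le I).
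\]
If instead $H[\phi](z_0)>0$, the same holds with $\psi(z_0)>\phi(z_0)$, $\psi<\phi$ on $\partial B$, and $H_i[\psi]\ge c$ on $B$.
\end{Lemma}

\begin{proof}
We first construct $\tilde\phi$ that equals $\phi$ at $z_0$ and exceeds it on $B\setminus\{z_0\}$, together with smooth uniform approximations of $\tilde\phi$ satisfying $H_i\le-c$ on $B$. Our mollifiers average only over larger values of $t$ and $l$, so they also apply at $t=0$ and $l=0$.

If $x_0>0$, let $\tilde\phi=\phi+|z-z_0|^4$. Take for $B$ a small closed ball around $z_0$, away from the vertex, on which $H[\tilde\phi]<0$. The mollifications of $\tilde\phi$ converge uniformly on $B$, together with the three derivatives that enter $H$.

If $x_0=0$, choose $\eta>0$ with $H_0[\phi](z_0)+\eta<0$. Put $p_i=\partial_x\phi_i(z_0)+\eta$ and
\[
\tilde\phi_i=\varphi(y)+p_ix-Kx^2,\qquad\varphi(y)=\phi(y,\vx)+|y-y_0|^2 .
\]
Here $K$ is chosen so that
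\[
\underline\sigma^2K\ge1+A+\|b_i\|_\infty(|p_i|+1)+\|h_i\|_\infty\qquad(i\in[I]),
\]
where $A$ is a Lipschitz constant of $\varphi$ in $t$ near $y_0$. On a small closed ball $B$ around $z_0$ we have
\[
2Kx\le1,\qquad H_0[\tilde\phi]<0,\qquad\tilde\phi\ge\phi+|y-y_0|^2+\eta x/2 .
\]
The last two inequalities follow from $\sum_j\cS_j=1$ and the continuity of $\partial_l\varphi$ and $\partial_x\phi_i$. Now mollify $\varphi$ only. The mollifications converge uniformly, together with their $l$-derivatives, so $H_0$ stays below a negative constant. Their $t$-derivatives are bounded by $A$, so $H_i\le-1$ on $B$ for $i\in[I]$, by the choice of $K$.

In both cases let $2m=\min_{\partial B}(\tilde\phi-\phi)>0$. To obtain $\psi$, take a sufficiently close approximation, at uniform distance less than $m$ from $\tilde\phi$ on $B$, subtract $m$, and cut off outside a neighborhood of $B$. For the second statement, reverse the signs of the terms $|z-z_0|^4$, $|y-y_0|^2$, $\eta x$, $Kx^2$ and $m$.
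\end{proof}

\end{document}
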